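# How Many Points Is a Repeated Word? Dimension Profiles of Randomly Rotated Token Cells

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantile-trimmed minimum spanning tree estimators describe a text as cells of repeated tokens joined by a skeleton, and use long edges to suppress the influence of repetition. We ask how many points a cell is worth to the skeleton. Our null model keeps the shape of every cell and rotates the cells independently on a sphere of growing dimension $d$. For $n$ tokens we assume $d\log n=o(n^2)$, cells narrower than a typical skeleton edge, and a limiting frequency spectrum with singletons and no mass at infinity. We prove that a cell counts as its Wills functional, a number between one and its size. This gives the first-order asymptotics of the fitted dimension for every band above the cell–skeleton boundary. Cells stop acting as single points at the vanishing relative width $\min(d,\log n)^{-1/2}$. Bands shrinking to the longest edges lose their repetition bias exactly when almost all same-type tokens are much farther apart than this. For much narrower cells, the bias instead changes sign at the median skeleton edge. In fixed dimension, for point-like cells uniform in a cube, the sign change lies between the skeleton quantiles $1/2$ and $1-1/e$.

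## 1 Introduction

Persistent homology dimension (PHDim) infers a dimension from the growth of a minimum spanning tree (MST) under subsampling. Applied to token embeddings, it has been used to detect generated text (Tulchinskii et al., 2023). Anonymous (2026) refine it by keeping a quantile band of the MST edges. They find that occurrences of one token type form a cell, and that the edges above a quantile $q^*$, determined by type counts, mostly form a skeleton between cells. Empirically, the band above $(1+q^*)/2$ depends little on lexical diversity.

It is natural to picture this skeleton as a tree with one point per type. However, a word that occurs ten times offers ten possible endpoints to a skeleton edge. Does it count once or ten times? The estimator is sensitive to the answer, because types and tokens grow at different rates along the subsample grid.

We study this question in a model that preserves all distances within cells and randomizes their arrangement. The dimension may grow arbitrarily slowly or exceed the sample size. Even cells that are negligible compared with a skeleton edge need not act as points, and their width can reverse the effect of repetition.

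The paper makes three contributions:

1. **A weight for every cell.** Under assumptions (A1)–(A3) below, two cells connect at a rate given by the product of their Wills functionals. This determines the skeleton spectrum and, to first order, the fitted dimension of every band above $q^*$ (Section 3).
2. **A criterion for removing repetition.** In the same model, extreme long-edge bands are unbiased if and only if almost every token counts separately. If each cell counts once, the band above $(1+q^*)/2$ overcorrects (Section 4).
3. **A fixed-dimensional counterpart.** For point-like cells uniform in a cube, we locate the change of sign in a window that does not depend on the dimension (Section 5).

## 2 Related Work

**MST Dimension and Repetition.** Steele (1988) and Schweinhart (2020) establish MST growth rates for independent samples of fixed dimension, and Anonymous (2026, Theorem 1) treat trimmed energies. Proposition 2 of the latter paper describes the effect of type growth under an assumed power-law spectrum. It leaves a shape parameter undetermined, and with it the sign of the effect. Osman et al. (2026) locate a reversal of lexical dependence for nearest-neighbour estimators, at the point where neighbourhoods leave a cell. Our reversal occurs entirely inside the skeleton.

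**Geometric Graphs in High Dimension.** Penrose (1996) obtains branching-process limits for Poisson points as the dimension grows. Gouéré & Marchand (2011) consider random radii, and Gouéré & Labéy (2020) convex grains. Liu et al. (2021) show that sparse spherical graphs approach Erdős–Rényi graphs in total variation when $d$ exceeds a power of $\log n$. These works do not treat subsampled clusters. Our limit is a rank-one inhomogeneous random graph (Bollobás et al., 2007). Reading MST lengths from component counts follows Frieze (1985).

**The Wills Functional.** The functional is due to Wills (1973), its integral form to Hadwiger (1975), and its Gaussian representation to Vitale (1996). Mourtada (2023) studies it for nonconvex sets. It is also the extremal coefficient in the limit of Hüsler & Reiss (1989) for strongly correlated Gaussian maxima. Theorem 1(a) is a two-cell spherical counterpart of that limit.

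## 3 What a cell contributes to the skeleton

### 3.1 Randomly rotated cells

For each $n$, let $A_1,\dots,A_N$ be nonempty finite subsets of the unit sphere $\mathbb S^d\subset\mathbb R^{d+1}$, with $n$ points in total. The cloud is $\bigcup_iU_iA_i$, where the $U_i$ are independent Haar orthogonal matrices. Distances are Euclidean.

Let $p(r)$ be the probability that two independent uniform points of $\mathbb S^d$ are within distance $r$. Define $r_\lambda$ by $p(r_\lambda)=\lambda/n$ and put $\ell_n=r_1$. We call $\lambda$ the *level* of an edge of length $r_\lambda$. Sections 3 and 4 assume:

- **(A1)** $d=d(n)\to\infty$ and $d\log n=o(n^2)$.
- **(A2)** The number of cells of size $k$, divided by $n$, tends to $\pi_k$, where $\sum_kk\pi_k=1$ and $\pi_1>0$.
- **(A3)** $\limsup_n\max_i\operatorname{diam}(A_i)/\ell_n<1$.

Set

$$\tau_n=\sqrt{1-n^{-2/d}},\qquad D_n=\frac{2d\tau_n}{1+\tau_n},\qquad \sigma_n=\sqrt{d\,(n^{2/d}-1)}.$$

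If $d\ll\log n$, then $D_n\sim d$. If $d\gg\log n$, then $D_n\sim\sqrt{8d\log n}$ and $\sigma_n\sim\sqrt{2\log n}$.

We use the estimator of Anonymous (2026). Fix $\alpha>0$, a band $I=[a,b]$, and a grid $0<t_1<\dots<t_J=1$ with $J\ge2$. For each $j$, draw a fixed number of uniform subsets of $n_j=\lfloor t_jn\rfloor$ tokens. In each subset, sum the $\alpha$-th powers of the MST edge lengths with ascending ranks in $(a(n_j-1),b(n_j-1)]$. Regress the logarithm of the average of these energies on $\log n_j$. The slope $\widehat\beta_I$ gives $1/\widehat d_I=(1-\widehat\beta_I)/\alpha$.

Write $\operatorname{slope}(f)$ for the least-squares slope of $f(t_j)$ against $\log t_j$. It is an average, with positive weights, of the difference quotients over all pairs of grid points. The limiting vocabulary curve and boundary are

$$h(t)=\sum_k\pi_k\bigl(1-(1-t)^k\bigr),\qquad q^*(t)=1-\frac{h(t)}t,\qquad q^*=q^*(1).$$

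If $\pi_1<1$, then $q^*(t)$ is strictly increasing.

### 3.2 Cell weights and the skeleton spectrum

Let $g$ be a standard Gaussian vector in $\mathbb R^{d+1}$, with density $\varphi$. The *weight* of a cell is

$$w(A)=\int\max_{x\in A}\varphi(y-\sigma_nx)\,dy=\sum_{x\in A}\omega_A(x),\tag{1}$$

where splitting the integral into Voronoi regions gives

$$\omega_A(x)=\mathbb P\Bigl(\langle g,x'-x\rangle\le\tfrac12\sigma_n|x'-x|^2\ \text{ for all }x'\in A\Bigr).$$

This is the Wills functional of $\sigma_nA/\sqrt{2\pi}$, and $1\le w(A)\le|A|$. Two tokens at distance $\delta$ have weight $2\Phi(\sigma_n\delta/2)$, where $\Phi$ is the normal distribution function.

Let $A^t$ retain each point of $A$ independently with probability $t$. Define

$$m_{n,t}=\frac1n\sum_i\mathbb P\bigl(A_i^t\ne\varnothing,\ w(A_i^t)\in\cdot\,\bigr),\qquad W_n(t)=\int w\,m_{n,t}(dw).$$

For a nonzero measure $m$ on $[1,\infty)$ with finite first moment $W$, put

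$$K_m(\lambda)=\max_{0\le\zeta\le W}\Bigl\{\int e^{-\lambda w\zeta}\,m(dw)-\frac\lambda2(W-\zeta)^2\Bigr\}.\tag{2}$$

**Theorem 1 (A cell counts as its Wills functional).** *Assume (A1)–(A3) and fix $\lambda>0$.*

*(a) Let $U,U'$ be independent Haar matrices. For fixed $k$, uniformly over nonempty $A,B\subset\mathbb S^d$ with at most $k$ points each and $\operatorname{diam}B\le\ell_n$,*

$$n\,\mathbb P\bigl(\operatorname{dist}(UA,U'B)\le r_\lambda\bigr)=\lambda\,w(A)\,w(B)+o(1).$$

*(b) For fixed $t\in(0,1]$, the MST of a uniform subset of $\lfloor tn\rfloor$ tokens has $nK_{m_{n,t}}(\lambda)+o_{\mathbb P}(n)$ edges longer than $r_\lambda$.*

The proof of (a) finds the probability that a given pair of tokens is the closest one (Appendix A). Applying (a) to a union of two cells then excludes short cycles, which leads to (b) (Appendix B).

### 3.3 The dimension profile

For $u\in(q^*,1)$ and large $n$, let $\Lambda_n(t,u)$ be the unique solution of $K_{m_{n,t}}(\Lambda)=(1-u)t$. Define the *repetition factor*

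$$R_{n,I}=-\operatorname{slope}\Bigl(t\mapsto\frac1{b-a}\int_a^b\log\Lambda_n(t,u)\,du\Bigr).\tag{3}$$

It depends on the text only through its cell sizes and within-cell distances, and it does not depend on $\alpha$.

**Theorem 2 (Profile above the boundary).** *Under (A1)–(A3), for every $\alpha>0$ and $q^*<a<b\le1$,*

$$D_n/\widehat d_I-R_{n,I}\xrightarrow{\mathbb P}0.$$

Without repetition, $m_{n,t}=t\delta_1$ and $\Lambda_n(t,u)$ is proportional to $1/t$, so $R_{n,I}=1$. Thus $D_n$ is the dimension reported on the same sphere when no word repeats, and we measure bias against it. A factor above one means that repetition lowers the fitted dimension.

The untrimmed estimator behaves differently. With narrow cells, its limit contains no geometric information.

**Corollary 1 (Classical PHDim).** *If, in addition, $\pi_1<1$ and $\max_i\operatorname{diam}A_i=o(\ell_n)$, then $\widehat d_{[0,1]}\to\alpha/(1-\operatorname{slope}(\log h))$ in probability.*

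## 4 When do long edges forget repetition?

Call the cells *collapsed* if $\sigma_n\max_i\operatorname{diam}A_i\to0$. Call them *resolved* if, for every fixed $L$, only $o(n)$ tokens have another token of their type within distance $L/\sigma_n$. Relative to a skeleton edge, the dividing scale is

$$\frac1{\sigma_n\ell_n}\asymp\frac1{\sqrt{\min(d,\log n)}}\to0.$$

Let $\gamma_n=\operatorname{slope}(\log W_n)$. This is the Heaps exponent of the text when types are counted with their weights.

**Theorem 3 (Effect of repetition).** *Assume (A1)–(A3) and $\pi_1<1$, and consider bands with $a>q^*$.*

*(a) We have $\gamma_n\le1$. For $a$ close to one,*

$$\limsup_n|R_{n,I}-\gamma_n|\le\frac{C}{\log(1/(1-a))},$$

*where $C$ depends only on $\pi_1$ and the grid. Moreover,*

$$\lim_{a\uparrow1}\limsup_n|R_{n,[a,1]}-1|=0\quad\Longleftrightarrow\quad\text{the cells are resolved}.$$

*(b) If the cells are resolved, then $R_{n,I}\to R_I>1$ for every such band.*

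*(c) If the cells are collapsed, then $R_{n,I}\to R_I>0$, with*

$$R_I>1\ \text{ if }\ b\le\frac{1+q^*(t_1)}2,\qquad R_I<1\ \text{ if }\ a\ge\frac{1+q^*}2.$$

Appendix C contains the proof. In (c), the first condition places the band below the median skeleton edge at every grid size, and the second places it above. For collapsed cells, that median is the percolation threshold of the limiting graph. It is also exactly the cutoff used by Anonymous (2026).

For an example, take a text of singletons and pairs at distance $\delta$, and use the band $[(1+q^*)/2,1]$. If $\delta\ll1/\sigma_n$, repetition raises the fitted dimension. If $1/\sigma_n\ll\delta\ll\ell_n$, repetition lowers it. The word counts are the same, and in both cases the cells have vanishing relative size.

The intermediate weights may matter in practice. Anonymous (2026) use 201 tokens and report a mean content-cell radius of $0.2285$ times the mean pairwise distance. Taking that distance to be $\sqrt2$ and $\sigma_n=\sqrt{2\log201}$, a two-token cell of this radius has weight about $1.7$. This figure is only indicative, since our results are asymptotic.

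## 5 The reversal in fixed dimension

The overcorrection in Theorem 3(c) does not require a growing dimension.

**Theorem 4 (A dimension-free window).** *Fix $d\ge1$ and $\alpha>0$. Place the types independently and uniformly in $[0,1]^d$, and let all occurrences of a type coincide. Assume (A2) with $\pi_1<1$. For $q^*<a<b\le1$, the ratio $d/\widehat d_I$ converges in probability to a constant $R_I>0$, with*

$$R_I>1\ \text{ if }\ b\le1-\frac{1-q^*(t_1)}2,\qquad R_I<1\ \text{ if }\ a\ge1-\frac{1-q^*}e.$$

The proof (Appendix D) considers the number of components per unit volume of a Poisson geometric graph. This number increases with the intensity while there is more than half a component per point, and decreases once there are fewer than $1/e$. On the line, the peak is exactly at $1/e$.

## 6 Conclusion and Limitations

In the rotated-cell model, the skeleton counts a repeated word by its Wills functional. Keeping only the longest edges replaces the growth of the vocabulary by the growth of the total weight. This removes the repetition bias only when cells are wide enough for their tokens to count separately.

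The model has no anisotropy and no relation between the frequency and the position of a word, so it serves as a baseline for real embeddings. Assumption (A2) excludes a positive share of tokens in types of unbounded frequency. We give no convergence rates and do not treat trimmed bands reaching below $q^*$.

## References

Anonymous. Multi-scale intrinsic dimension estimators for text embeddings. Submitted to ICLR 2027, 2026.

B. Bollobás, S. Janson, and O. Riordan. The phase transition in inhomogeneous random graphs. *Random Structures & Algorithms*, 31:3–122, 2007.

A. M. Frieze. On the value of a random minimum spanning tree problem. *Discrete Applied Mathematics*, 10:47–56, 1985.

J.-B. Gouéré and F. Labéy. Percolation in the Boolean model with convex grains in high dimension. arXiv:2012.04370, 2020.

J.-B. Gouéré and R. Marchand. Continuum percolation in high dimensions. arXiv:1108.6133, 2011.

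G. Grimmett. *Percolation*. Springer, second edition, 1999.

H. Hadwiger. Das Wills'sche Funktional. *Monatshefte für Mathematik*, 79:213–221, 1975.

J. Hüsler and R.-D. Reiss. Maxima of normal random vectors: between independence and complete dependence. *Statistics & Probability Letters*, 7:283–286, 1989.

S. Liu, S. Mohanty, T. Schramm, and E. Yang. Testing thresholds for high-dimensional sparse random geometric graphs. arXiv:2111.11316, 2021.

J. Mourtada. Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279, 2023.

A. Osman, M. Baroni, and I. Macocco. Local and global regimes of geometric complexity in language model representations. arXiv:2608.14361, 2026.

M. D. Penrose. Continuum percolation and Euclidean minimal spanning trees in high dimensions. *Annals of Applied Probability*, 6:528–544, 1996.

M. D. Penrose. *Random Geometric Graphs*. Oxford University Press, 2003.

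B. Schweinhart. Fractal dimension and the persistent homology of random geometric complexes. *Advances in Mathematics*, 372, 2020.

J. M. Steele. Growth rates of Euclidean minimal spanning trees with power weighted edges. *Annals of Probability*, 16:1767–1787, 1988.

E. Tulchinskii et al. Intrinsic dimension estimation for robust detection of AI-generated texts. *NeurIPS*, 36:39257–39276, 2023.

R. A. Vitale. The Wills functional and Gaussian processes. *Annals of Probability*, 24:2172–2178, 1996.

J. M. Wills. Zur Gitterpunktanzahl konvexer Mengen. *Elemente der Mathematik*, 28:57–63, 1973.

# Appendix

## A Cells on the sphere

### A.1 Lengths and levels

Put $\psi_n(\lambda)=(D_n/\alpha)\bigl((r_\lambda/\ell_n)^\alpha-1\bigr)$. Since $d\tau_n^2\asymp\min(d,\log n)$, the quantities $\sqrt d\,\tau_n$, $\sigma_n$ and $D_n$ tend to infinity. By (A1), $D_n\le\sqrt{8d\log n}=o(n)$.

**Lemma 1 (Small caps).** *For fixed $\lambda>0$, the inner product $s=1-r_\lambda^2/2$ satisfies $s\sim\tau_n$ and $1-s^2\sim n^{-2/d}$, and $\psi_n(\lambda)\to\log\lambda$. For large $n$, we have $\psi_n(\lambda)\le C\sqrt\lambda$ throughout $1\le\lambda\le n-1$.*

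*Proof.* The inner product of two uniform points has density $C_d(1-s^2)^{d/2-1}$, with $C_d\sim\sqrt{d/2\pi}$. Consider any sequence of radii with $0<p=p(r)\to0$, and put $s=1-r^2/2$. Then $\sqrt d\,s\to\infty$. Integrating the identity

$$-\frac{\partial}{\partial y}\,\frac{(1-y^2)^{d/2}}{d\,y}=(1-y^2)^{d/2-1}\Bigl(1+\frac{1-y^2}{d\,y^2}\Bigr)$$

over $[s,1]$ gives $p\sim(1-s^2)^{d/2}/(s\sqrt{2\pi d})$. As $\log(ds^2)/d=o(s^2)$, it follows that $1-s^2=p^{2/d}(1+o(s^2))$. Hence

$$1-s^2\sim p^{2/d},\qquad s^2\sim1-p^{2/d},\qquad\frac{rp'(r)}{p(r)}\sim\frac{2ds}{1+s}.$$

At $p=\lambda/n$, with $\lambda$ in a compact subset of $(0,\infty)$, these quantities are asymptotic to $n^{-2/d}$, $\tau_n^2$ and $D_n$. Integration gives $D_n\log(r_\lambda/\ell_n)\to\log\lambda$, and so $\psi_n(\lambda)\to\log\lambda$.

For $1\le\lambda\le\sqrt n$ we have $1-p^{2/d}\ge\tau_n^2/2$, so eventually $rp'/p\ge D_n/2$. Therefore $\psi_n(\lambda)\le2\lambda^{2\alpha/D_n}\log\lambda\le C\sqrt\lambda$.

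Finally, let $s=1-\ell_n^2/2$. By symmetry, $y=(r_{n-1}/\ell_n)^2=(1+s)/(1-s)$, which is $n^{o(1)}$. Since $D_ns=O(\log n)$, we get $\psi_n(n-1)\le D_ns\,y^{1+\alpha/2}=n^{o(1)}$. This covers $\sqrt n\le\lambda\le n-1$. □

In particular, $r_\lambda\sim\ell_n$ for fixed $\lambda$, so $np(\ell_n/2)\to0$. Also $\sigma_n^2\ell_n^2\sim2d\tau_n^2/(1+\tau_n)\to\infty$.

### A.2 Proof of Theorem 1(a)

It suffices to treat an arbitrary sequence of pairs $A,B$. Pass to a subsequence on which their sizes are constant and each within-cell distance, multiplied by $\sigma_n$, converges in $[0,\infty]$. We identify tokens with their rotated images.

Fix $x\in A$ and $y\in B$. Their level $np(|x-y|)$ is uniform on $[0,n]$. Condition on their positions, at a fixed level $\lambda'\in(0,\lambda)$. We show that the events "$(x,y)$ is a closest pair" and "$(x,y)$ is the unique closest pair" both have conditional probability

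$$\omega_A(x)\,\omega_B(y)+o(1).\tag{4}$$

Integrating over $\lambda'$ by bounded convergence and summing over $(x,y)$ then gives matching upper and lower bounds.

Given the two positions, the cells are independently and uniformly rotated about $x$ and $y$. Put $s=\langle x,y\rangle$ and $\sigma=s\sqrt{d/(1-s^2)}$, so that $\sigma\sim\sigma_n$ by Lemma 1. Write $y=sx+\sqrt{1-s^2}\,\mathbf e$. For $x'\in A$ at distance $\delta$ from $x$, set

$$x'=cx+\xi,\qquad c=1-\frac{\delta^2}2,\qquad z=\sigma\delta,\qquad Z=\frac{\sqrt d\,\langle\xi,\mathbf e\rangle}{\delta}.$$

Here $\xi\perp x$ and $|\xi|\le\delta$, and we take $Z=0$ if $x'=x$. Define $\delta',c',\xi',z',Z'$ symmetrically for $y'\in B$. The families $(Z)$ and $(Z')$ are independent and have second moments at most one.

Expand $\langle x',y'\rangle$. Since $\mathbb E\langle\xi,\xi'\rangle^2\le\delta^2\delta'^2/d$ and $s\sqrt d\to\infty$,

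$$\Delta:=\frac{\sigma^2}s\bigl(\langle x',y'\rangle-s\bigr)=-\frac{c'z^2+z'^2}2+c'zZ+cz'Z'+o_{\mathbb P}(zz').$$

The pair $(x',y')$ is farther apart than $(x,y)$ exactly when $\Delta<0$.

Because $\delta'\le\ell_n\le\sqrt2$, we have $c'\ge0$. The quantity $c'z^2+z'^2=z^2+cz'^2$ is thus at least $z'^2$ and at least $z^2-z'^2$. It is therefore at least $\max(z,z')^2/2$. If $\max(z,z')\to\infty$, it follows that $\Delta<0$ with probability tending to one.

If $z$ and $z'$ are bounded, then $\delta,\delta'\to0$, and

$$\Delta=z\bigl(Z-z/2+o_{\mathbb P}(1)\bigr)+z'\bigl(Z'-z'/2+o_{\mathbb P}(1)\bigr).\tag{5}$$

Relative to $A$, the vector $\mathbf e$ is uniform on the unit sphere of $x^\perp$. Realize it as the normalized projection of $g$. Then, jointly for all $x'\ne x$ with bounded $z$,

$$Z=\langle g,x'-x\rangle/\delta+o_{\mathbb P}(1).$$

The main term is standard normal. Hence the errors in (5) change the sign of a bracket with probability $o(1)$, even when $z\to0$. The same holds for $B$.

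Up to probability $o(1)$, both closest-pair events therefore coincide with the following event: $Z<z/2$ for every $x'\ne x$ with bounded $z$, and $Z'<z'/2$ for every $y'\ne y$ with bounded $z'$. Sufficiency follows from (5). Necessity follows from (5) with $y'=y$ or $x'=x$. In the definition of $\omega$, constraints with $z\to\infty$ fail with vanishing probability. Independence now gives (4). □

## B From connections to fitted dimensions

### B.1 The function $K_m$

**Lemma 2.** *The function $K_m$ is continuous and strictly decreasing, and $K_m(0)$ is the total mass $|m|$. For $\lambda>0$, the maximizer in (2) is the largest root $\zeta$ of*

$$W-\zeta=\int we^{-\lambda w\zeta}\,m(dw).\tag{6}$$

*Moreover, $m(\{1\})\,e^{-\lambda W}\le K_m(\lambda)\le|m|\,e^{1-\lambda W}$.*

*Proof.* The expression in (2) is jointly continuous and, for each $\zeta$, strictly decreasing in $\lambda$. Its $\zeta$-derivative is $\lambda F(\zeta)$, where $F$ is the left side of (6) minus the right side. The function $F$ is strictly concave, with $F(0)=0>F(W)$. Its largest root is thus the maximizer.

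The right derivative of $F$ at this root is nonpositive, so $\lambda\int w^2e^{-\lambda w\zeta}\,dm\le1$. Since $w\ge1$, equation (6) gives $\lambda(W-\zeta)\le1$. Hence $K_m(\lambda)\le|m|e^{-\lambda\zeta}\le|m|e^{1-\lambda W}$. Taking $\zeta=W$ in (2) gives the lower bound. □

For large $n$ we have $|m_{n,t}|\le t$ and $m_{n,t}(\{1\})\ge\pi_1t/2$. Consequently,

$$-\log\frac2{\pi_1}\ \le\ \Lambda_n(t,u)\,W_n(t)-\log\frac1{1-u}\ \le\ 1.\tag{7}$$

### B.2 Counting components

**Lemma 3.** *Let $B_i\subset A_i$ be deterministic, and discard the empty sets. Put $w_i=w(B_i)$, and suppose that $n^{-1}\sum_i\delta_{w_i}$ converges weakly to $m\ne0$. Join $i$ and $j$ in a graph $\mathcal G$ when $\operatorname{dist}(U_iB_i,U_jB_j)\le r_\lambda$. Then $\mathcal G$ has $nK_m(\lambda)+o_{\mathbb P}(n)$ components.*

*Proof.* **Truncation.** By (A2), cells with more than $k$ tokens contain at most $(\varepsilon_k+o(1))n$ tokens, where $\varepsilon_k\to0$. By a union bound, they meet at most $\lambda(\varepsilon_k+o(1))n$ edges in expectation. Deleting them changes the component count by at most the number of deleted vertices and edges. It changes the mass and first moment of any subsequential limit measure by at most $\varepsilon_k$, and hence changes (2) by an amount tending to zero with $\varepsilon_k$. We may therefore assume that cell sizes are bounded.

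**Trees.** The relative rotations $U_i^{-1}U_j$ along the edges of a tree are independent and Haar distributed. By Theorem 1(a), uniformly over trees $T$ on $v$ cells,

$$\mathbb P(T\subset\mathcal G)=n^{1-v}\Bigl(\prod_{ij\in T}\lambda w_iw_j+o(1)\Bigr).\tag{8}$$

**Cycles.** We claim that a connected graph on $v$ cells containing a cycle is present with probability $o(n^{1-v})$, uniformly. By passing to a spanning unicyclic subgraph and removing leaves, it suffices to treat the cycle $1,\dots,v$. Let $E$ be the event that cells $1$ and $v-1$ are within distance $\ell_n/2$. Its probability is $o(1/n)$.

On $E$, retain only the constraint $E$, the edge $\{1,v\}$, and the path $1,\dots,v-2$. These constraints form a tree, so they have joint probability $o(n^{1-v})$.

Off $E$, condition on $U_1,\dots,U_{v-1}$, and let $A$ be the union of the rotated cells $1$ and $v-1$. Since $\sigma_n\ell_n\to\infty$, formula (1) gives $w(A)=w_1+w_{v-1}+o(1)$. Apply Theorem 1(a) to $A$ and to each of its two parts. By inclusion–exclusion, cell $v$ is adjacent to both parts with probability $o(1/n)$. The path $1,\dots,v-1$ has probability $O(n^{2-v})$, which proves the claim.

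**The mean.** Let $Y_T$ count the edges leaving the vertex set of $T$, and expand $\binom{Y_T}l$ as a sum over sets of $l$ such edges. Sets with distinct outer endpoints produce trees. The other sets produce cycles and are negligible. Thus

$$\mathbb E\Bigl[\binom{Y_T}l\Bigm|T\subset\mathcal G\Bigr]=\frac1{l!}\Bigl(\lambda W\sum_{i\in T}w_i\Bigr)^l+o(1).$$

The Bonferroni inequalities give $\mathbb P(Y_T=0\mid T\subset\mathcal G)=\exp(-\lambda W\sum_{i\in T}w_i)+o(1)$. Components of size $v$ that contain a cycle have expected number $o(n)$. The expected number of components of size $v$, divided by $n$, therefore tends to

$$\nu_v=\frac1{v!}\sum_{T\text{ on }\{1,\dots,v\}}\int\prod_{ij\in T}(\lambda w_iw_j)\;e^{-\lambda W\sum_iw_i}\,dm^{\otimes v}.$$

At most $n/v$ components are larger than $v$, so the normalized mean count tends to $\sum_v\nu_v$.

To evaluate this sum, consider the branching process in which an individual of weight $w$ has Poisson offspring with intensity $\lambda ww'\,m(dw')$. Integrate the weight of the root against $m$. Then $v\nu_v$ is the mass of family trees of size $v$. By symmetry among the $v$ labels, $2(v-1)\nu_v$ is the integral of the root degree over these trees.

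Survival for $l$ generations has probability $1-e^{-\lambda w\zeta_{l-1}}$, where $\zeta_0=W$ and $\zeta_l=\int w(1-e^{-\lambda w\zeta_{l-1}})\,dm$. This sequence decreases to the largest root $\zeta$ of (6). Extinction thus has probability $e^{-\lambda w\zeta}$. Given extinction, the root degree is Poisson with mean $\lambda w(W-\zeta)$. Hence

$$\sum_v\nu_v=\sum_vv\nu_v-\sum_v(v-1)\nu_v=\int e^{-\lambda w\zeta}\,dm-\frac\lambda2(W-\zeta)^2=K_m(\lambda).$$

**Concentration.** Resampling $U_i$ changes the count by at most the sum of the old and new degrees of $i$. By (8), these degrees have bounded second moments. The Efron–Stein inequality gives variance $O(n)$. □

### B.3 Proofs of Theorem 1(b), Theorem 2 and Corollary 1

By (A2) and $w(A)\le|A|$, the measures $m_{n,t}$ are tight and have uniformly integrable first moments. It suffices to argue along subsequences on which $m_{n,t}$ converges weakly to some $m_t$ for each relevant $t$. Then $|m_t|=h(t)$ and $K_{m_{n,t}}\to K_{m_t}$.

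*Proof of Theorem 1(b).* A uniform subset of size $\lfloor tn\rfloor$ can be coupled with independent thinning so that the two differ in $O_{\mathbb P}(\sqrt n)$ tokens. Thinned cells are independent. By Chebyshev's inequality, the empirical weight measure of the subset therefore tends to $m_t$ in probability. Condition on the subset and apply Lemma 3.

By (A3) and $r_\lambda\sim\ell_n$, every cell is eventually a clique at threshold $r_\lambda$. Kruskal's algorithm shows that the number of longer MST edges is the component count of $\mathcal G$ minus one. □

*Proof of Theorem 2.* Let $\Lambda(t,u)$ solve $K_{m_t}(\Lambda)=(1-u)t$, and put

$$H(t)=\frac1{b-a}\int_a^b\log\Lambda(t,u)\,du.$$

By Lemma 2, $\Lambda_n\to\Lambda$. Monotonicity in $u$ and (7) justify dominated convergence, so $R_{n,I}\to-\operatorname{slope}(H)$.

By Theorem 1(b), the level of the edge at quantile $u\in[a,1)$ tends to $\Lambda(t,u)$ in probability. If $b<1$, Lemma 1 and monotonicity in $u$ show that the average of $\psi_n(\text{level})$ over the band tends to $H(t)$.

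For $b=1$ we also need a tail bound. At a level $\lambda\ge1$ all cells are cliques. Choose one token from each nonempty cell, and order these independent uniform points. Each component contains a chosen token with no earlier chosen neighbour. The expected number of edges above level $\lambda$ is thus at most

$$\sum_{i\ge1}(1-\lambda/n)^i=n/\lambda-1.$$

With probability tending to one, no edge has level above $n-1$. By Lemma 1, the expected sum of $\psi_n$ over edges with levels in $(M,n-1]$ is $O(n/\sqrt M)$. Letting $M\to\infty$ extends the convergence of the average to $b=1$.

The band has $(b-a)n_j+O(1)$ edges, and an edge of level $\lambda$ contributes $\ell_n^\alpha(1+\alpha\psi_n(\lambda)/D_n)$. The average energy $\overline S_j$ therefore satisfies

$$\log\overline S_j=\log\bigl((b-a)\ell_n^\alpha\bigr)+\log n_j+\frac\alpha{D_n}\bigl(H(t_j)+o_{\mathbb P}(1)\bigr)+O(1/n).$$

Since $D_n=o(n)$, regression gives $D_n(1-\widehat\beta_I)/\alpha\to-\operatorname{slope}(H)$ in probability. □

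*Proof of Corollary 1.* A subsample at fraction $t$ has $h(t)n+o_{\mathbb P}(n)$ types. At most that many MST edges are longer than $\max_i\operatorname{diam}A_i$, and the other edges contribute $o(n\ell_n^\alpha)$.

For any $a\in(q^*(t),1)$, the preceding proof shows that $[a,1]$ has energy $(1-a+o_{\mathbb P}(1))\,tn\ell_n^\alpha$. It also shows that all earlier edges have length at most $(1+o_{\mathbb P}(1))\ell_n$. Letting $a\downarrow q^*(t)$, the total energy is $(h(t)+o_{\mathbb P}(1))\,n\ell_n^\alpha$. Hence $\widehat\beta_{[0,1]}\to\operatorname{slope}(\log h)<1$. □

## C Proof of Theorem 3

**(a)** By (7), uniformly for $u\ge a$ with $a$ close to one,

$$\log\Lambda_n(t,u)=\log\log\frac1{1-u}-\log W_n(t)+O\Bigl(\frac1{\log(1/(1-a))}\Bigr).$$

The first term does not depend on $t$, so (3) gives the stated bound. It remains to show that $\gamma_n\le1$, and that $\gamma_n\to1$ exactly when the cells are resolved.

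Writing $A$ for the cell of a token $x$, formula (1) gives

$$\frac{W_n(t)}t=\frac1n\sum_x\mathbb E\bigl[\omega_{A^t}(x)\bigm|x\in A^t\bigr].$$

Adding tokens can only decrease $\omega$. This ratio is therefore nonincreasing in $t$ and at most one, and $\gamma_n\le1$.

If the nearest other token of $A$ is at distance $\delta$ from $x$, then

$$\Phi(-\sigma_n\delta/2)\le1-\omega_A(x)\le|A|\,\Phi(-\sigma_n\delta/2).\tag{9}$$

For resolved cells, (9) and (A2) give $W_n(1)\to1$. Hence $W_n(t)/t\to1$ and $\gamma_n\to1$.

Conversely, the event that $x$ is the only retained token of its cell gives

$$\frac{W_n(t_1)}{t_1}-W_n(1)\ge\frac1n\sum_x(1-t_1)^{|A|-1}\bigl(1-\omega_A(x)\bigr).$$

Suppose that the cells are not resolved. By (A2), along a subsequence a positive share of tokens has both $|A|$ and $\sigma_n\delta$ bounded. By (9), the right side then stays away from zero, and so does $1-\gamma_n$.

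**(b)** In this part and the next, $m_{n,t}$ converges along the full sequence. Thus $R_{n,I}\to R_I$, where

$$R_I=1-\frac1{b-a}\int_a^b\operatorname{slope}\bigl(t\mapsto\log(t\Lambda(t,u))\bigr)\,du.\tag{10}$$

For resolved cells, (9) shows that the limiting weights are the numbers of retained tokens, and $W=t$. Substituting $\lambda=\mu/t$ and $\zeta=t\rho$ in (2) gives

$$\frac{K_{m_t}(\mu/t)}t=\max_{0\le\rho\le1}\Bigl\{\sum_kk\pi_k\int_0^{e^{-\mu\rho}}(1-t+ty)^{k-1}\,dy-\frac\mu2(1-\rho)^2\Bigr\}.$$

As $\pi_1<1$, this is strictly decreasing in both $t$ and $\mu$. It equals $1-u$ at $\mu=t\Lambda(t,u)$. Hence $t\Lambda(t,u)$ is strictly decreasing in $t$, and (10) gives $R_I>1$.

**(c)** For collapsed cells, the weights of cells of bounded size tend to one, so $m_t=h(t)\delta_1$. Put $\kappa=K_{\delta_1}$ and $\mu=h(t)\Lambda(t,u)$. Since $K_{m_t}(\lambda)=h(t)\kappa(\lambda h(t))$,

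$$\kappa(\mu)=\frac{1-u}{1-q^*(t)},\qquad t\Lambda(t,u)=\frac{\mu\kappa(\mu)}{1-u}.\tag{11}$$

Thus $\mu$ is strictly decreasing in $t$. So is $\Lambda=\mu/h$, which gives $R_I>0$.

Let $\zeta$ be the maximizer defining $\kappa(\mu)$, and put $y=\mu(1-\zeta)$. Lemma 2 and its proof give

$$y\le1,\qquad ye^{-y}=\mu e^{-\mu},\qquad\mu\kappa(\mu)=y-y^2/2.$$

It follows that $\mu\kappa(\mu)$ increases strictly on $(0,1]$ and decreases strictly on $[1,\infty)$, and that $\kappa(1)=1/2$.

By (11), $\mu\le1$ exactly when $u\le(1+q^*(t))/2$. Under the first condition in (c), $t\Lambda(t,u)$ is therefore strictly decreasing on $[t_1,1]$ for every $u$ in the band. Under the second it is strictly increasing. Equation (10) completes the proof. □

## D Proof of Theorem 4

### D.1 Two inequalities for the component density

Consider the geometric graph on a homogeneous Poisson process in $\mathbb R^d$, with mean degree $\mu$ and a point added at the origin. Let $\kappa_d(\mu)\in[e^{-\mu},1)$ be the expected reciprocal size of the origin's component. For $M$ uniform points in the unit cube, with $M\operatorname{vol}(B_r)\to\mu$, the number of components at threshold $r$, divided by $M$, tends to $\kappa_d(\mu)$ in probability (Penrose, 2003, Theorem 13.25).

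For $\mu<\mu'$, write $\kappa=\kappa_d(\mu)$ and $\kappa'=\kappa_d(\mu')$. We claim that

$$\frac{1-\kappa'}{1-\kappa}\le\frac{\mu'}\mu\le\frac{\log\kappa'}{\log\kappa}.\tag{12}$$

For the first inequality, take a spanning forest on $M$ points at mean degree $\mu'$, and retain each point with probability $\theta=\mu/\mu'$. In expectation, $\theta^2(1-\kappa')M+o(M)$ of its edges remain. They form a forest in the thinned graph, whose spanning forests have $\theta(1-\kappa)M+o(M)$ edges in expectation.

For the second, mass transport shows that $\kappa_d(\mu)$ is the probability that the origin has the smallest first coordinate in its component. It also shows that infinite components almost surely have no such point. Deleting Poisson points preserves this event.

Approximate the event by restricting to a large box, dividing the box into equal small cubes, and moving Poisson points to the centres of their cubes. The indicators converge almost surely as first the mesh shrinks and then the box grows. Each approximation is an increasing event of finitely many independent vacancy indicators, with parameter $e^{-c\mu}$ for some $c>0$. For such events, $\mathbb P_{p^\gamma}\le(\mathbb P_p)^\gamma$ whenever $\gamma\ge1$ (Grimmett, 1999, Theorem 2.38). Hence $\kappa'\le\kappa^{\mu'/\mu}$, proving (12).

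By (12), $\kappa_d$ is continuous and decreases strictly from one to zero. Furthermore,

$$\frac{\kappa'(1-\kappa')}{\kappa(1-\kappa)}\le\frac{\mu'\kappa'}{\mu\kappa}\le\frac{\kappa'\log\kappa'}{\kappa\log\kappa}.$$

So $\mu\kappa_d(\mu)$ increases strictly where $\kappa_d\ge1/2$ and decreases strictly where $\kappa_d\le1/e$. On the line, $\kappa_1(\mu)=e^{-\mu/2}$, and the peak occurs at $\kappa_1=1/e$.

### D.2 The fitted slope

Theorem 1 and equation (13) of Anonymous (2026) state that the energy of a fixed band $I'$ on $M$ uniform points, divided by $M^{1-\alpha/d}$, tends in probability to $\int_{I'}Q^\alpha$. Here $Q$ is the limiting quantile function of the edge lengths multiplied by $M^{1/d}$. By Kruskal's algorithm and Appendix D.1, $\operatorname{vol}(B_1)\,Q(v)^d=\kappa_d^{-1}(1-v)$.

A subsample at fraction $t$ consists of $M=h(t)n+o_{\mathbb P}(n)$ independent uniform points, together with duplicates that contribute edges of length zero. Token quantile $u$ corresponds in the limit to skeleton quantile $v$, where $1-v=(1-u)/(1-q^*(t))$. Define $\mu=\mu(t,u)$ by $\kappa_d(\mu)=1-v$. Sandwiching the band between fixed skeleton bands shows that its energy is

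$$(1+o_{\mathbb P}(1))\operatorname{vol}(B_1)^{-\alpha/d}\,(tn)^{1-\alpha/d}\,\Psi(t),\qquad\Psi(t)=\int_a^b\Bigl(\frac{\mu\kappa_d(\mu)}{1-u}\Bigr)^{\alpha/d}du.$$

Hence $d/\widehat d_I\to R_I=1-(d/\alpha)\operatorname{slope}(\log\Psi)$. The function $\mu(t,u)$ is strictly decreasing in $t$. So is $t^{-\alpha/d}\Psi(t)=\int_a^b(\mu/h(t))^{\alpha/d}\,du$, which gives $R_I>0$.

Under the first condition of the theorem, $\kappa_d(\mu)\ge1/2$ for all $t\in[t_1,1]$ and all $u$ in the band. Then $\Psi$ is strictly decreasing and $R_I>1$. Under the second, $\kappa_d(\mu)\le1/e$ throughout, so $\Psi$ is strictly increasing and $R_I<1$. □
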